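# Convergence Pictures of Partially Projective Algorithms for the Split Feasibility Problem: Universality and Undecidable Termination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bejenaru and Postolache compared their partially projective algorithm with the CQ algorithm by coloring starting points according to iteration counts. We study the pictures obtained as the tolerance tends to zero, in exact arithmetic and with constant rational parameters. For their algorithm, we construct one finite-dimensional polyhedral problem and an interval with the following property. The functions with values in this interval that occur as the convergence factor on a rational plane window are exactly the upper limits of computable sequences of continuous functions. The same holds for schemes with two or more gradient steps per projection, and for the CQ algorithm with step in $(1/\|A\|^2,2/\|A\|^2)$. With a shorter step, the CQ algorithm has only finitely many convergence factors on each consistent polyhedral problem. For the algorithm of Bejenaru and Postolache, we also realize every effectively closed subset of the square as the set of nonterminating starting points in a window. Finite termination is undecidable already for one problem in $\mathbb R^3$, with algebraic data, whose solution set has interior points.

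**Keywords:** split feasibility problem; partial projection; CQ algorithm; convergence factor; undecidability

**MSC:** 47J26; 90C25; 03D35; 03D78

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a convex set $C$ whose image under a linear map $A$ belongs to a convex set $Q$. Byrne's CQ algorithm [2,3] alternates a gradient step with a projection onto $C$. Starting from the three-step TTP iteration [4], Bejenaru and Postolache [5] proposed a *partially projective* algorithm, which projects onto $C$ only after three gradient evaluations.

Their case for the method rests on pictures. In their example, the new algorithm stops after at most two iterations from every starting point, while the CQ picture has many colors and large black regions. This raises two questions. Which pictures can such algorithms produce? Can finite termination be recognized from the data?

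Sufficient conditions for finite termination of projection methods go back to Motzkin and Schoenberg [6]; see also [7,8]. On the negative side, general piecewise affine maps and recurrent networks simulate Turing machines [9–12], and general computable nonexpansive maps may admit no computable rate of convergence [13]. Those results allow the iteration map to be designed freely. Here the algorithm is prescribed, and only the constraints of a convex problem can be chosen.

Our main result, Theorem 1, determines all pictures of the convergence factor with values in a suitable interval, and shows that a single problem contains all of them. It is a description by computability, in the spirit of the theorem of Hochman and Meyerovitch on entropies of subshifts [14]. Among the algorithms defined below, Theorem 2 shows that there is exactly one exceptional family, the CQ algorithm with step at most $1/\|A\|^2$. Thus omitting every second projection changes the answer completely, however short the step is. Theorems 3–5 concern finite termination. In particular, no algorithm can decide whether a given problem has the uniform termination observed in [5].

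The mechanism is that two gradient steps followed by a projection need not retain the symmetry of a gradient. The excursion outside $C$ can generate a prescribed piecewise linear vector field on $C$.

## 2. Preliminaries

Let $C$ and $Q$ be closed convex subsets of Euclidean spaces, and let $A\ne0$ be linear. We assume that $\Omega=C\cap A^{-1}Q$ is nonempty. Put
$$f(x)=\tfrac12\operatorname{dist}(Ax,Q)^2,\qquad U_\tau=I-\frac{\tau}{\|A\|^2}\nabla f,\qquad S=U_2 .$$
The maps $U_\tau$, $0<\tau\le2$, are nonexpansive. Both procedures below have the form $x_{n+1}=\Phi x_n$, with $x_0\in C$.

**Algorithm 1.** For an integer $k\ge1$ and a rational $\tau\in(0,2)$, let $\Phi=P_CU_\tau^k$. The case $k=1$ is the CQ algorithm.

**Algorithm 2** ([5], with constant parameters). For rational $\alpha,\beta,\gamma\in(0,1)$, let
$$u=(1-\gamma)x+\gamma Sx,\quad v=(1-\beta)u+\beta Su,\quad \Phi x=P_C[(1-\alpha)Su+\alpha Sv].$$

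Each $\Phi$ is nonexpansive, and its orbits converge to points of $\Omega$ [3,5]. *Short-step CQ* means Algorithm 1 with $k=1$ and $\tau\le1$. The *long-step algorithms* are Algorithm 2, Algorithm 1 with $\tau>1$, and Algorithm 1 with $\tau=1$ and $k\ge2$.

The termination time and the convergence factor are
$$N(x_0)=\inf\{n:x_n\in\Omega\},\qquad \rho(x_0)=\limsup_{n\to\infty}\|x_{n+1}-x_n\|^{1/n}.$$
Summing the steps shows that $\rho(x_0)=\limsup\|x_n-\lim x_j\|^{1/n}$. Up to a shift by one, the colors in [5] record the first index $N_\varepsilon$ with $\|x_{n+1}-x_n\|<\varepsilon$. The step lengths are nonincreasing, so
$$\lim_{\varepsilon\to0}N_\varepsilon=N,\qquad \limsup_{\varepsilon\to0}\frac{N_\varepsilon}{\log(1/\varepsilon)}=\frac1{\log(1/\rho)}\quad\text{if }0<\rho<1 .$$

**Definition 1.**

- A *coordinate problem* has a rational matrix $A$ with $A^TA=I$, and sets $C,Q$ that are products of the sets $\{0\}$, $[0,\infty)$, $(-\infty,0]$ and $\mathbb R$.
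- A *window* in $C$ is an injective affine map $\iota:[0,1]^2\to C$ with rational coefficients.
- A subset of $[0,1]^2$ is *effectively closed* if its complement in the square is the trace of the union of a computable sequence of open dyadic rectangles.
- A function on $[0,1]^2$ is an *effective upper limit* if it equals $\limsup_j g_j$ pointwise, where the $g_j$ are continuous and an algorithm, given $j$ and $m$, outputs a rational polynomial uniformly within $2^{-m}$ of $g_j$.

Write $t_+=\max(t,0)$, coordinatewise for vectors. A *network* is a self-map $\Psi=R_L\circ\dots\circ R_1$ of $\mathbb R_+^d$, where $R_j(y)=(W_jy)_+$ and the $W_j$ are rational matrices. Every self-map of $\mathbb R^d_+$ given by a finite formula in rational linear combinations, maxima and minima is a network. Indeed, $\max(s,t)=s+(t-s)_+$, and a signed value $t$ can be carried as $(t_+,(-t)_+)$. Identity layers can be appended. We also use the one-layer map
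$$\Psi^\circ(y_0,\dots,y_{L-1})=(R_Ly_{L-1},R_1y_0,\dots,R_{L-1}y_{L-2}).$$
Its $L$-th iterate sends $(y,0,\dots,0)$ to $(\Psi y,0,\dots,0)$. A map is *nilpotent* if one of its iterates vanishes identically. Since the blocks do not interact, $\Psi^\circ$ is nilpotent whenever $\Psi$ is.

We need three published results.

**Lemma 1** ([15]). *Programs with finitely many counters, using increments, decrements and zero tests, compute all partial computable functions. There is a two-counter program whose halting on inputs $(m,0)$ is undecidable.*

**Lemma 2** ([12]). *Let $\operatorname{sat}$ denote coordinatewise truncation to $[-1,1]$. Given a rational square matrix $B$, it is undecidable whether $z\mapsto\operatorname{sat}(Bz)$ is nilpotent.*

**Lemma 3** (Baker; a consequence of [16], Theorem 3.1). *For nonzero algebraic numbers $a,b$, there is $K$ such that $|a^nb-1|\ge n^{-K}$ whenever $n\ge2$ and $a^nb\ne1$.*

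## 3. Main Results

We begin by producing problems with a prescribed gradient step. For a finite sum $\psi(z)=\frac12\sum_ic_i\langle a_i,z\rangle_+^2$, put $D_\pm=\sum_{\pm c_i>0}|c_i|a_ia_i^T$.

**Lemma 4.** *Let $\psi$, $\tau$ and the symmetric matrix $\Sigma$ have rational coefficients, and suppose that*
$$(1-\tau)I+D_-\prec\Sigma\prec I-D_+ .\tag{1}$$
*Then there are $A$ and $Q$ as in a coordinate problem such that $A^{-1}Q=\{0\}$ and $U_\tau=\Sigma+\nabla\psi$. The same holds with real algebraic coefficients throughout.*

**Proof.** The matrices $E_1=I-\Sigma-D_+$ and $E_3=\Sigma-(1-\tau)I-D_-$ are positive definite. Rational diagonalization and the four-square theorem give rational $A_1,A_3$ with $\tau A_j^TA_j=E_j$. For each $i$, write $|c_i|/\tau$ as a sum of four squares $t^2$, with rational $t\ge0$. Let $A_2$ have the corresponding rows $-\operatorname{sign}(c_i)\,t\,a_i^T$.

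Stack the three matrices to form $A$. Then $\tau A^TA=E_1+D_++D_-+E_3=\tau I$. Let $Q$ constrain the first block to vanish and the second to be nonpositive, and leave the third free. Since $t^2=t_+^2+(-t)_+^2$,
$$\tau f(z)=\tfrac12\langle z,(I-\Sigma)z\rangle-\psi(z).$$
Finally, $A_1$ is injective, so $A^{-1}Q=\{0\}$. $\square$

Put $r=2$ for the CQ algorithm and $r=1$ otherwise. An algorithm *reproduces* $G:\mathbb R_+^d\to\mathbb R_+^d$ if, for some coordinate problem with $\Omega=\{0\}$ and $\mathbb R^d_+\times\{0\}\subset C$, and some rational $\kappa>0$,
$$\Phi^r(x,0)=(\kappa G(x),0)\qquad(x\ge0).\tag{2}$$

**Lemma 5.** *Let $F(x)=V(Wx)_+$ map $\mathbb R^d$ into itself, with $V,W$ rational.*

(i) *Every long-step algorithm reproduces $x\mapsto F(x)_+$. Except for CQ, one can take $C=\mathbb R^d_+\times\{0\}$.*

(ii) *Every algorithm other than short-step CQ reproduces $x\mapsto(x+\delta F(x))_+$ for all rational $\delta\in(0,\delta_0]$. Here $\delta_0>0$ depends only on the algorithm and on a bound for the dimensions and entries of $V,W$.*

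**Proof.** For CQ with $\tau>1$, let $C$ be the whole space and set
$$2\psi(x,y)=\|(Wx)_+\|^2-\|(Wx-y)_+\|^2+\|(Vy)_+\|^2-\|(Vy-x)_+\|^2 .$$
For $x,y\ge0$ we have $\nabla\psi(x,0)=(0,(Wx)_+)$ and $\nabla\psi(0,y)=((Vy)_+,0)$. Lemma 4, with $\Sigma=0$, realizes $U_\tau=\epsilon\nabla\psi$ for small $\epsilon$. This proves (i) for CQ.

In the other cases, let $C=\mathbb R_+^d\times\{0\}\subset\mathbb R^d\times\mathbb R^d$. We first choose a base map for $U_\tau$ (or $S$) that satisfies (1) and acts in the same way on each pair $(x_i,y_i)$. During one iteration from $(x,0)\in C$, it will be evaluated at points $(p_jx,q_jx)$, with $p_j>0$ and strictly increasing slopes $q_j/p_j$. The point to be projected will have first component $\kappa_0x$.

*Algorithm 1 with $k\ge2$ and $\tau<1$.* Take
$$\Sigma_0=I-\epsilon\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad \epsilon=\tfrac14\min(\tau,1).$$
The coordinates of $\Sigma_0^je_1$ are $\frac12[(1-\epsilon)^j\pm(1-3\epsilon)^j]$. The slopes increase, and $\kappa_0>0$.

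*Algorithm 1 with $k\ge2$ and $\tau\ge1$.* Start from the same $\Sigma_0$. Choose a rational $s$ strictly between the slopes of $\Sigma_0^{k-2}e_1$ and $\Sigma_0^{k-1}e_1$. Add the gradient of $\frac c2\sum_i(y_i-sx_i)_+^2$. This affects only the last evaluation, and a suitable rational $c>0$ makes $\kappa_0=0$. Multiplying the whole map by a small positive rational number ensures (1).

*Algorithm 2.* For linear $S$, the map preceding the projection is $\Pi(S)$, where
$$\Pi(s)=s(1-\gamma+\gamma s)(1-\alpha\beta+\alpha\beta s)=\Pi_1s+\Pi_2s^2+\Pi_3s^3,\qquad \Pi_j>0.\tag{3}$$
For a small rational $b>0$, take
$$\Sigma_0=\begin{pmatrix}a&b\\b&c\end{pmatrix},\quad a=-\frac{\Pi_2}{\Pi_1}b^2,\quad c=-\frac{\Pi_2a^2+\Pi_3(a^3+2ab^2)}{\Pi_3b^2}.$$
Then $a,c=O(b^2)$, so (1) holds with $\tau=2$. Moreover,
$$\kappa_0=\Pi_1a+\Pi_2(a^2+b^2)+\Pi_3(a^3+2ab^2+b^2c)=0.$$
The three slopes are $0$, $b\frac\gamma{1-\gamma}+O(b^2)$ and $b\big(\frac\gamma{1-\gamma}+\frac\beta{1-\beta}\big)+O(b^2)$.

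We now insert $F$. Let $(px,qx)$ be the last evaluation point. For the rows $w_i$ of $W$ and the columns $v_i$ of $V$, define the linear forms
$$a_i(x,y)=\langle w_i,x\rangle+K\sum_l(py_l-qx_l),\qquad b_i(x,y)=\langle v_i,qx-py\rangle .$$
At each earlier evaluation point, the sum over $l$ is a fixed negative multiple of $\|x\|_1$. So $a_i$ and $a_i+b_i$ are nonpositive there when $K$ is large. At the last point, $b_i=0$ and $a_i=p\langle w_i,x\rangle$. Hence the gradient of
$$\psi_1=\tfrac12\sum_i\big[(a_i+b_i)_+^2-(a_i)_+^2\big]$$
vanishes at the earlier points and has first component $pqF(x)$ at the last one.

Adding $t\nabla\psi_1$ to the base map preserves (1) for small $t>0$, uniformly over bounded $V,W$. The resulting problem satisfies
$$\Phi(x,0)=\big((\kappa_0x+\alpha'tpq\,F(x))_+,\,0\big),$$
where $\alpha'=\alpha$ for Algorithm 2 and $\alpha'=1$ otherwise. This proves (i), and proves (ii) when $\kappa_0>0$. For long-step algorithms, (ii) follows from (i), since $x=x_+$ on the orthant. $\square$

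Next we build a programmable source of signals. The encoding of counters by powers of two is standard; compare [10,11].

**Lemma 6.** *There is a network $\Psi$, with a coordinate $c$ that it preserves and three signal coordinates $z_1,z_2,z_3$, having the following property. Let $(B_i,\vartheta_i,M_i)_{i\ge1}$ be a computable sequence of open dyadic rectangles in $[-1,2]^2$, rational numbers greater than $1$, and positive integers. Then there are a window $\xi$ in the orthant and times $t_i<t_i'<t_i''<t_{i+1}$ with*
$$t_i\ge M_i,\qquad |t_i'/t_i-\vartheta_i|\le\vartheta_i/M_i,\qquad t_i''\ge M_it_i',\tag{4}$$
*such that every orbit $\Psi^t\xi(w)$ has $c=1$ and all coordinates in $[0,1]$. Its signals vanish, except that*
$$z_1=d_i(w):=\tfrac14\operatorname{dist}_\infty(w,\mathbb R^2\setminus B_i)\ \text{ at }t_i,\qquad z_2=1\ \text{ at }t_i',\qquad z_3=1\ \text{ at }t_i''.$$

**Proof.** Use a fixed counter program whose input is an index of the sequence. Give it four additional registers, with the operations $y\mapsto0$, $y/2$ and $(1+y)/2$. These can load any dyadic number in $[0,1)$.

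In round $i$, the program computes the $i$-th triple and writes $\vartheta_i=p/q$ with $q\ge KM_i$, where $K$ is a large absolute constant. For each of the four endpoints $e$ defining $B_i$, it loads $(e+1)/4$ into a register.

One counter is increased at every step, except while it is being copied. It is copied once per round, after the preparation just described. Call the copied value $m$. A *pause* moves $m$ to a spare counter and back. Including loop control, it takes the same time $\Theta\ge m$ throughout the round. The program then performs the following steps:

1. Pause $q$ times and visit the first signal state.
2. Pause $p-q$ times and visit the second signal state.
3. Pause $2M_ip$ times and visit the third signal state.

The value $m$ at least doubles between rounds, so the total time before the first pause of the round is $O(m)$. Thus $t_i=(q+O(1))\Theta$ and $t_i'=(p+O(1))\Theta$, with absolute constants. This gives (4).

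To obtain a network, keep $c=1$ and $\tilde w_l=(w_l+1)/4$ as constant coordinates. Encode the state by indicators $q_j\in\{0,c\}$, and a counter value $n$ by $y=2^{-n}c$. The zero test is $(2y-c)_+$. Conjunction is a minimum, and negation is subtraction from $c$. If instruction $j$ replaces a counter or register $y$ by the linear form $L_j(y,c)$, its update is $\sum_j\min(q_j,L_j(y,c))_+$.

Let $z_2,z_3$ be the indicators of the second and third signal states. With $q_*$ the indicator of the first and $y_1,\dots,y_4$ the registers, update $z_1$ to
$$\min(q_*,\ \tilde w_1-y_1,\ y_2-\tilde w_1,\ \tilde w_2-y_3,\ y_4-\tilde w_2)_+ .$$
The initial configuration defines $\xi$. $\square$

Lemma 5(ii) provides only maps close to the identity. We therefore run the network slowly, under a three-phase clock. Clocks were used for a related purpose, the simulation of maps by differential equations, in [17].

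Write $\Psi=R_L\circ\dots\circ R_1$ with $L$ divisible by $3$. For rational $\delta>0$ put $\lambda=1+\delta$, and consider
$$\begin{aligned}\chi_j'&=\chi_j+\delta\chi_{j-1},\qquad s_j=\chi_j-\chi_{j+1}&&(j \bmod 3),\\ y_j'&=\big(y_j+\tfrac{\delta}{20}W_jy_{j-1}-\delta(s_j)_+\mathbf 1\big)_+&&(j\bmod L).\end{aligned}\tag{5}$$

**Lemma 7.** *For every sufficiently small $\delta$, there are a rational $\eta>0$, a computable $\sigma\in(1,2)$, a number $\nu>0$, disjoint nonempty integer intervals $J_T$ within bounded distance of $\nu T$, and weights $a(n)=\lambda^{-\sigma n+o(n)}$ with the following property.*

*Suppose that the $\Psi$-orbit of $\xi$ has coordinates in $[0,1]$. Start (5) with $\chi=(0,2,1)$, $y_0=\eta\xi$, and the other layers zero. Then $\|\chi(n)\|_1=3\lambda^n$, all layers stay bounded, and*
$$y_0(n)=a(n)\Psi^T\xi\quad(n\in J_T),\qquad y_0(n)=0\quad\Big(n\notin\bigcup_TJ_T\Big).$$

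**Proof.** The formula for $\|\chi(n)\|_1$ is immediate. Put $\omega=e^{2\pi i/3}$, $\zeta=1+\delta\omega$ and $\theta=\arg\zeta\sim\sqrt3\,\delta/2$. Then
$$s_j(n)=-2|\zeta|^n\cos(n\theta-2\pi j/3).$$
The roots of unity in $\mathbb Q(\omega)$ are sixth roots of unity. Since $e^{2i\theta}=\zeta/\bar\zeta$ and $0<\theta<\pi/6$, the number $\theta/\pi$ is irrational. Hence $s_j(n)\ne0$. Also $\lambda^2|\zeta|^2=(1+\delta)(1+\delta^3)>1$. Lemma 3 therefore gives $c_0>0$ with
$$|s_j(n)|\ge c_0\lambda^{-n}\qquad(n\ge0).\tag{6}$$

Call layer $j$ *open* when $s_j(n)<0$, and *closed* otherwise. For $|n\theta-2\pi t/3|<\pi/6$, only the class $t$ modulo $3$ is open. For $n\theta-2\pi t/3\in(\pi/6,\pi/2)$, exactly the classes $t$ and $t+1$ are open. Every such phase contains a step. Let $m_t$ be the number of steps in the latter phase.

Suppose for the moment that each step sets every closed layer to zero. Let $\xi_0=\xi$ and $\xi_t=R_t\xi_{t-1}$, with layer indices modulo $L$. Assume that layer $t$ holds $a_t\xi_t$ and the others vanish. Nothing changes until layer $t+1$ opens. During each of the next $m_t$ steps, layer $t$ stays fixed and layer $t+1$ gains $\frac\delta{20}a_t\xi_{t+1}$. The following step adds one more increment and erases layer $t$. Consequently,
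$$a_0=\eta,\qquad a_{t+1}=\tfrac{\delta}{20}(m_t+1)a_t .$$

Write $\pi/(3\theta)=m+\varphi$, with $m$ an integer and $0<\varphi<1$. Then $m_t\in\{m,m+1\}$. By equidistribution of $n\theta$, the mean of $m_t$ is $m+\varphi$. The $t$-th transfer takes place at times $n=2(m+\varphi)t+O(1)$. At those times $a_t=\eta\lambda^{-\sigma n+o(n)}$, where
$$\sigma=-\frac{(1-\varphi)\log\frac{\delta(m+1)}{20}+\varphi\log\frac{\delta(m+2)}{20}}{2(m+\varphi)\log\lambda}.$$
This number is computable. As $\delta\to0$, it tends to $\frac{3\sqrt3}{4\pi}\log\frac{30\sqrt3}{\pi}\approx1.16$.

For small $\delta$, all layer entries in this description are therefore at most $K\eta\lambda^{-n}$, with $K$ independent of $\eta$ and $\xi$. By (6), if $\eta$ is small enough, the last term in (5) does erase every closed layer. Induction on $n$ now justifies the description. Layer $0$ holds the values with $t=LT$, so we take $\nu=2(m+\varphi)L$. $\square$

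We can now classify the pictures.

**Theorem 1.** *Fix Algorithm 1 or 2, other than short-step CQ. There are a coordinate problem with $\Omega=\{0\}$ and rational numbers $0<\rho_-<\rho_+<1$ such that the following are equivalent for every $g:[0,1]^2\to[\rho_-,\rho_+]$:*

(a) *$g$ is an effective upper limit;*

(b) *$g=\rho\circ\iota$ for some window $\iota$ of this one problem;*

(c) *$g=\rho\circ\iota$ for some window of some consistent polyhedral problem with rational data.*

**Proof.** Clearly (b) implies (c). Under (c), the map $\Phi$ is computable and nonexpansive. The functions $\|\Phi^{n+1}\iota(w)-\Phi^n\iota(w)\|^{1/n}$ then establish (a). We construct a problem for which (a) implies (b).

*Step 1: the problem.* Apply (5) to the network of Lemma 6. Add two coordinates, driven by the signals in layer $0$:
$$\begin{aligned}X'&=\big(\lambda^3X-8\delta(2Y-X)_++\delta z_1\big)_+,\\ Y'&=\big(\lambda^4Y-(\lambda^4-\lambda^{-2})(Y-X)_++\delta z_2-\delta z_3\big)_+ .\end{aligned}\tag{7}$$
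Together, (5) and (7) define a map $G(x)=(x+\delta F(x))_+$ as in Lemma 5. Its dimensions are fixed, and its coefficients stay bounded as $\delta\to0$. Fix $\delta$ so small that Lemmas 5(ii) and 7 apply and $\lambda^5\le1+7\delta$. Fix a problem reproducing $G$. By (2), homogeneity and nonexpansiveness,
$$\rho(x,0)^r=\kappa\lambda^{e(x)},\qquad e(x)=\limsup_{n\to\infty}\frac1n\log_\lambda\|G^nx\|.\tag{8}$$

*Step 2: motion without signals.* Suppose that $Y>0$ and the signals vanish. While $2Y\le X$, the coordinates $X,Y$ are multiplied by exactly $\lambda^3,\lambda^4$. While $Y\le X$, the ratio $X/Y$ is divided by at least $\lambda$ at each step. When $X/Y\le1$, we have $Y'\ge\lambda^{-2}Y$, and so
$$X'/Y'\le\lambda^2(\lambda^3X/Y-8\delta)_+\le(X/Y-\delta)_+ .$$
Thus, once $2Y>X$, the coordinate $X$ becomes zero within a bounded number of steps. During those steps $\max(X,Y)$ grows by a bounded factor. Afterwards $X$ stays zero, and $Y$ is multiplied by $\lambda^{-2}$ at each step.

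*Step 3: one round.* The computable function
$$E(\vartheta)=3-\frac{3+\sigma}{(4+\sigma)\vartheta-(3+\sigma)}$$
increases from $-\sigma$ to $3$ on $(1,\infty)$. We use only $\vartheta_i\in E^{-1}[1,2]$, a compact subset of $(1,\infty)$. Let $n_i,n_i',n_i''$ be the first elements of $J_{t_i},J_{t_i'},J_{t_i''}$. The error terms below refer to $M_i\to\infty$ and are uniform in $w$ and in the programmed sequence.

Suppose that $X=Y=0$ at time $n_i$. After the respective signals, and as long as $2Y\le X$ has held,
$$X(n)=d_i(w)\lambda^{3(n-n_i)-\sigma n_i+o(n_i)},\qquad Y(n)=\lambda^{4(n-n_i')-\sigma n_i'+o(n_i)}.$$
The first expression bounds $X$ from above in any case. Without their error terms, the exponents agree at
$$n_i^*=(4+\sigma)n_i'-(3+\sigma)n_i .$$
Since $d_i(w)\le1$, the inequality $2Y>X$ occurs by time $n_i^*+o(n_i)$. By Step 2, throughout the round,
$$\log_\lambda\max(1,X(n),Y(n))\le\big(3\min(n,n_i^*)-(3+\sigma)n_i\big)_++o(n_i).$$
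By (4), $3-(3+\sigma)n_i/n_i^*=E(\vartheta_i)+o(1)$. We obtain three conclusions.

- The supremum of $n^{-1}\log_\lambda\max(1,X,Y)$ over the round is at most $E(\vartheta_i)+o(1)$.
- If $d_i(w)\ge1/M_i$, then $\log d_i(w)=o(n_i)$. Exact growth then lasts until $n_i^*+o(n_i)$, and the supremum equals $E(\vartheta_i)+o(1)$.
- If $w\notin B_i$, then $X=0$ and $Y\le1$ throughout the round, for large $M_i$.

At time $n_i''$ we have $X=0$ and $Y\le\lambda^{O(n_i)-2n_i''}$. The reset signal has size $\lambda^{-\sigma n_i''+o(n_i'')}$. Since $\sigma<2$, (4) shows that it erases $Y$ whenever $M_i$ exceeds a fixed constant. Under that condition, every round starts from $X=Y=0$.

*Step 4: programming a picture.* Let $h:[0,1]^2\to[1,2]$ be an effective upper limit. After truncation, $h=\limsup h_j$ with $1\le h_j\le2$. For each $j$, compute finitely many open dyadic squares, centered in $[0,1]^2$, whose concentric half-size squares cover $[0,1]^2$. Make them small enough that $h_j$ oscillates by at most $1/j$ on each.

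For each square choose a rational $\vartheta\in E^{-1}[1,2]$ with $|E(\vartheta)-h_j|\le2/j$ on its intersection with $[0,1]^2$. List these pairs, in order of $j$, as $(B_i,\vartheta_i)$. Choose computable $M_i\to\infty$, all large enough for Step 3, with $d_i\ge1/M_i$ on the half-size square of $B_i$.

Let $x(w)$ be the initial state of Lemma 7 for the resulting $\xi(w)$, with $X=Y=0$. The clock contributes exponent $1$, and the layers are bounded. Step 3 gives
$$e(x(w))=\max\big(1,\limsup_jh_j(w)\big)=h(w).$$

Taking $h=2$ shows that $\kappa\lambda^2\le1$, because the orbits of $\Phi$ are bounded. Choose rational $\rho_-<\rho_+$ strictly between $(\kappa\lambda)^{1/r}$ and $(\kappa\lambda^2)^{1/r}$. Given $g$ as in (a), the function $h=\log_\lambda(g^r/\kappa)$ is an effective upper limit with values in $[1,2]$. Formula (8) proves (b), with $\iota(w)=(x(w),0)$. $\square$

The exception in Theorem 1 is necessary. Part (i) below has a known counterpart for alternating projections [18]. Part (ii) adapts the classical monotonicity argument for the power method.

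**Theorem 2.** *For short-step CQ on a consistent problem, the following hold.*

(i) *$N$ takes no values other than $0$, $1$ and $\infty$. If $\tau<1$, it does not take the value $1$.*

(ii) *If $C$ and $Q$ are polyhedra, then $\rho$ takes finitely many values.*

**Proof.** Normalize $\|A\|=1$ and write $U=U_\tau$. This map is a nonexpansive gradient of the convex function $\frac12\|x\|^2-\tau f(x)$.

(i) Suppose that $x\in C$ and $\Phi x\in\Omega$. Translate so that $\Phi x=0$. The projection inequality gives
$$0\ge\langle Ux,x\rangle=\langle(I-\tau A^TA)x,x\rangle+\tau\langle P_QAx,Ax\rangle .$$
The first term is nonnegative, and the second is at least $\tau\|P_QAx\|^2$. Hence $(I-\tau A^TA)x=0$ and $P_QAx=0$. If $\tau<1$, this gives $x=0$.

In general, it gives $U(tx)=0$ for all $t\ge0$. Monotonicity yields $\langle Uy,y-tx\rangle\ge0$, so $\langle Uy,x\rangle\le0$ for every $y$. If $x=\Phi y$, then $\|x\|^2\le\langle Uy,x\rangle\le0$. Thus termination cannot first occur after the first iteration.

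(ii) Translate the limit of the orbit to $0$. After finitely many iterations, we may replace $C,Q$ by their tangent cones at $0$. Only finitely many pairs of cones can occur. Now $U=\nabla\phi_0$ and $P_C=\nabla\phi_1$, where $\phi_0,\phi_1$ are convex and positively homogeneous of degree two.

Write the half-steps as $z_{n+1}=\nabla\phi_n(z_n)$, with the index of $\phi$ taken modulo $2$. Put $b_n=\phi_n(z_n)=\frac12\langle z_{n+1},z_n\rangle$. We use the standard inequality
$$\tfrac12\|\nabla\phi(y')-\nabla\phi(y)\|^2\le\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle .$$
With $y=0$ and nonexpansiveness, it gives $\|z_{n+1}\|^2\le2b_n\le\|z_n\|^2$. With $y=tz_{n-1}$ and $y'=z_{n+1}$, it gives
$$\tfrac12\|z_{n+2}-tz_n\|^2\le b_{n+1}-2tb_n+t^2b_{n-1}\qquad(t\ge0).\tag{9}$$
If some $b_n$ vanishes, then $\rho=0$. Otherwise (9) shows that $b_{n+1}/b_n$ is nondecreasing, and its limit is $\rho>0$. For $t=\rho$, the right side of (9) is $o(b_n)$. A cluster point $v$ of $z_{2n}/\|z_{2n}\|$ therefore satisfies $P_CUv=\rho v$. Thus $\rho$ is an eigenvalue of one of finitely many linear pieces. $\square$

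We turn to finite termination.

**Theorem 3.** *For each long-step algorithm there is one coordinate problem with the following property. Every effectively closed set $Z\subset[0,1]^2$ equals $\{w:N(\iota(w))=\infty\}$ for some window $\iota$.*

**Proof.** Add a coordinate $h$ to the network of Lemma 6, and define
$$\widehat\Psi(y,h)=\big(\min(\Psi y,c'\mathbf 1),\ \min(h+z_1,c')\big),\qquad c'=(c-h)_+ .$$
Program rectangles whose union meets the square in the complement of $Z$, and start from $(\xi(w),0)$.

If $w\in Z$, then $h=0$ and $c=1$ forever. Otherwise $h$ eventually becomes positive. From then on, while $h<c$, the coordinate $c$ decreases by $h$, and $h'\ge\min(h,c')$. After finitely many steps $h\ge c$, and the next state is zero. By Lemma 5(i), the algorithm reproduces $\widehat\Psi^\circ$ on a problem with $\Omega=\{0\}$. $\square$

**Theorem 4.** *Fix Algorithm 2, or Algorithm 1 with $k\ge2$ and $\tau\ge1$. Given a coordinate problem, it is undecidable whether $N$ is finite everywhere on $C$. It is also undecidable whether $N$ is bounded on $C$.*

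**Proof.** Let $H(z)=\operatorname{sat}(Bz)$ on $\mathbb R^d$, with the maximum norm. Each $H^n$ agrees with $B^n$ near $0$, so in Lemma 2 we may assume $B^d=0$. Put $K=\max(1,\|B\|)^d$. For $c\ge0$ define
$$\Psi(z,c)=\big(Bz\text{ truncated to }[-c,c]^d,\ \min(c,K\|z\|)\big).$$
Along an orbit, $\|Bz_j\|\le K\|z_i\|$ for $0\le i\le j<d$. If $K\|z_0\|\le c_0$, no truncation therefore occurs in the first $d$ steps, and the orbit reaches zero within $d+1$ steps. Similarly, $H^d$ vanishes on $\{K\|z\|\le1\}$.

While $K\|z\|\ge c>0$, the coordinate $c$ is unchanged and $z/c$ follows $H$. If $c=0$, the next state is zero. Hence $\Psi$ is nilpotent if $H$ is.

If $H$ is not nilpotent, the nested compact sets
$$\{z\in[-1,1]^d:K\|H^jz\|\ge1\text{ for }0\le j\le n\}$$
are nonempty. A point of their intersection, together with $c=1$, has a $\Psi$-orbit that never reaches zero.

Splitting $z$ into positive and negative parts makes $\Psi$ a network. Lemma 5(i) effectively constructs a problem with $\Phi=\kappa\Psi^\circ$ on all of $C$. There $N$ is bounded if $H$ is nilpotent, and takes the value $\infty$ otherwise. $\square$

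These problems have large dimension and a single solution. Neither feature is needed for undecidability from a given starting point.

**Theorem 5.** *Fix Algorithm 2, or CQ with $1<\tau<2$. There is a problem in $\mathbb R^3$ for which the set of rational $x_0\in C$ with $N(x_0)<\infty$ is undecidable. Here $C$ is the unit ball, $A$ is an isometry, $Q$ is a polyhedral cone, and $\Omega$ has nonempty interior. The data are rational for CQ and real algebraic for Algorithm 2.*

**Proof.** Encode the counters $(m,n)$ of the program in Lemma 1 by $y=(2^{-m},2^{-n})$. By inserting swaps, arrange that each nonhalting instruction $j$ tests whether $y_1=1$. Depending on the outcome, it applies a matrix $D$ and jumps to an instruction $j'\ne j$. Here $D$ is $\operatorname{diag}(\frac12,1)$, $\operatorname{diag}(2,1)$, or the coordinate swap.

Put $P_j=(j,2j)$. Represent a configuration by the ray through $(P_j+\eta y,1)$, where $\eta>0$ will be small and rational. A branch acts by the invertible matrix $G$ defined by
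$$G(z,1)=(P_{j'}+D(z-P_j),1).$$

We factor $G$ into two symmetric matrices by the classical construction in [19]. Since $(1,2)$ is not an eigenvector of $D$, the vector $x=(P_j,1)$ is cyclic for $G$. Choose a rational vector $q=(q_1,q_2,1)$ that is cyclic for $G^T$. Such vectors are generic, so we can take the $q_1$ nonintegral and distinct for different branches.

Define $M$ by $MG^ix=(G^T)^iq$ for $i=0,1,2$. It is invertible. It is symmetric because $\langle MG^ix,G^lx\rangle=\langle q,G^{i+l}x\rangle$. The Cayley–Hamilton theorem gives $MG=G^TM$, so $M'=GM^{-1}$ is symmetric too.

For each branch, let $K$ be the cone generated by $(P_j+\eta(J\times[0,1]))\times\{1\}$, where $J$ is $\{1\}$ or $[0,\frac12]$ according to the test. Assign $M$ to $K$ and $M'$ to $MK$. To the cone of the halting state, formed with $J=[0,1]$, assign $-e_3e_3^T$.

For small $\eta$, these cones lie in $x_3>0$ apart from their apex. Their ranges of $x_1/x_3$ are disjoint compact intervals. List them in increasing order as $K_i$, with matrices $M_i$. Enlarge them slightly to closed cones $K_i'$ with the same separation, containing $K_i\setminus\{0\}$ in their interiors.

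For CQ put $S_i=\delta M_i$. For Algorithm 2 put $S_i=\Pi^{-1}(\delta M_i)$, using the local inverse of (3) at zero, and set $\tau=2$. For small rational $\delta>0$, the $S_i$ are symmetric, have algebraic entries, and are $O(\delta)$.

For each $i$ except the last, there is an open set of vectors $a$ such that $\langle a,\cdot\rangle$ is negative on $K_1',\dots,K_i'$ and positive on the remaining cones, apart from the apex. Choose rational vectors in this set whose matrices $aa^T$ form a basis of the symmetric matrices. Write $S_{i+1}-S_i=\sum_ac_aaa^T$, and let $\psi$ be the sum of all the terms $\frac12c_a\langle a,z\rangle_+^2$. Then
$$S_1z+\nabla\psi(z)=S_iz\qquad(z\in K_i').$$
The coefficients are $O(\delta)$ and $\tau>1$, so Lemma 4 realizes this map as $U_\tau$.

In Algorithm 2, the points $u,v$ lie in $K_i'$ whenever $x\in K_i$ and $\delta$ is small. The projection onto the unit ball is inactive, since norms do not increase. For both algorithms, therefore,
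$$\Phi x=\delta M_ix\qquad(x\in K_i\cap C).\tag{10}$$

It remains to enlarge the solution set. For $z\in K_i'$, the residual $b=Az-P_QAz$ satisfies
$$\|b\|\le\|z\|,\qquad \langle b,Ae_3\rangle=\tau^{-1}\langle z-S_iz,e_3\rangle\ge\epsilon\|z\|$$
for some fixed $\epsilon>0$. Add to $Q$ the cone generated by a cube centered at $-Ae_3$ and lying within distance $\epsilon$ of its center. The residual $b$ belongs to the polar of the enlarged cone and is orthogonal to the original projection of $Az$. That projection is therefore unchanged, and (10) still holds. The points $-te_3$, $0<t<1$, are now interior to $\Omega$.

Start at a rational point of norm less than one that represents the input $(m,0)$. By (10), two iterations execute one instruction. If the program halts, the orbit reaches a point $-te_3\in\Omega$. Otherwise it stays in $\bigcup_iK_i\setminus\{0\}$, where the residual is nonzero. Lemma 1 completes the proof. $\square$

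## 4. Visual Examples

The following examples are exact consequences of the theorems.

**Example 1.** In [5], $C$ and $Q$ are unit balls and $A^TA=\operatorname{diag}(2,\frac34)$. The CQ step $\frac14$ corresponds to $\tau=\frac12$. By Theorem 2(i), with the iteration cap fixed, every point of $C\setminus\Omega$ becomes black as the tolerance tends to zero. In contrast, Algorithm 2 with $\alpha=\beta=\gamma=\frac12$ sends $(1,0)$ to $(1/\sqrt2,0)\in\Omega$ in one iteration.

**Example 2.** The Mandelbrot set, rescaled into the unit square, is effectively closed. Indeed, its complement is described by the strict escape inequalities $|z_n|>2$. By Theorem 3, it is exactly the set of nonterminating starting points of Algorithm 2 in a window of a system of rational linear equations and inequalities.

**Example 3.** Interpolate any digital grayscale image piecewise linearly, with rational values in $[\rho_-,\rho_+]$. It is the picture of $\rho$ in a window of the problem in Theorem 1. Constant pictures show that the factors in this interval attained at rational starting points are exactly the upper limits of computable rational sequences. Some of them are not computable real numbers.

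## 5. Conclusions

Partial projection preserves convergence, but it changes what can be known about the speed of convergence. For every algorithm considered here except short-step CQ, one polyhedral problem displays, within a fixed interval of factors, every picture that computability permits. For the algorithm of [5], finite termination has no decidable criterion, either from a given point or from all points.

These statements concern exact arithmetic and specially constructed problems, and do not describe typical floating-point performance. The interval in Theorem 1 may be short, and $\rho$ describes an upper limit of normalized iteration counts. We have not classified pictures with arbitrary range, or decided whether Theorem 5 holds in the plane.
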